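# Escape times of recursive algorithms and chaining number of planar chain recurrent sets

Claude

*Autonomous unpublished manuscript*

*Abstract.* We ask how long a stochastic approximation algorithm with small constant gain $\epsilon$ and bounded nondegenerate noise can be held by a chain recurrent set which does not attract. Let the mean field be a dissipative planar vector field of class $C^r$. It is shown that a compact set with a neighbourhood containing no quasi-attractor is left in mean time at most $\exp(C\epsilon^{-\theta_r}\log^2\epsilon)$, where $\theta_r=\max\{1/2,\,2/(r+1)\}$, and that chaining numbers are at most $1+1/r$. The values $\theta_r$ and $1+1/r$ are optimal for every $r\in[1,\infty]$. Nothing is assumed about equilibria or periodic orbits. The results are applied to three-colour urns and to algorithms with logarithmically decreasing gain.

## 1. Introduction

The processes studied here are recursive algorithms in $\mathbb R^d$ of the form

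$$X_{n+1}-X_n=\epsilon_n\big(F(X_n)+\xi_{n+1}+\beta_{n+1}\big). \tag{1}$$

The vector field $F$ is the *mean field* and the numbers $\epsilon_n>0$ are the *gains*. The noise $\xi_n$ is bounded, centred and excites every direction, and $\beta_n$ is a bias of the order of the gain.

For a Markovian class of algorithms with constant gain $\epsilon$, Benaïm [5] proved that, as $\epsilon\to0$, invariant measures give no mass to a chain transitive component which is not an attractor. Besides isolation and nondegeneracy, his theorem requires the limit points in the component to have *chaining number* $J<2$. This number is the infimum of the exponents $s$ for which points can be joined by pseudo-orbits whose jumps are arbitrarily small in $\ell^s$. The condition makes the large deviation cost of crossing the component vanish. About the time needed to get away, a vanishing cost says only that it is $\exp(o(1/\epsilon))$. Our question is: *how long can this time really be?*

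The chaining number suggests a guess. In one unit of time of the flow, the noise produces displacements of order $\delta=\sqrt\epsilon$. If about $\delta^{-J}$ jumps of this size are needed, one expects a time $\exp(\epsilon^{-J/2})$, and $J=2$ is where this meets the large deviation scale. Remark 4.3 confirms the exponent $J/2$ for crossing probabilities in a family of Lipschitz fields.

In general the guess fails, and in the plane we find the worst case of each quantity. For fields of class $C^r$, the largest possible chaining number is $1+1/r$. The longest possible mean exit time from a compact set with a neighbourhood free of quasi-attractors is

$$\exp\big(\epsilon^{-\theta_r+o(1)}\big),\qquad \theta_r=\max\Big\{\frac12,\frac2{r+1}\Big\}.$$

Thus smoothness helps up to three derivatives and no further. Our extremal traps are fractal arcs of equilibria for $r<3$, and a cubic polynomial field for $r\ge3$. It also follows that, for gains $(\log n)^{-a}$, the value $a=1/\theta_r$ is the threshold for almost sure escape from all such sets. We do not decide this borderline case, or whether the logarithmic factor in our upper bound is needed.

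Earlier escape estimates mostly rest on hyperbolicity. Kifer [10] found logarithmic exit times for diffusions near a hyperbolic equilibrium. Bakhtin, Chen and Pajor-Gyulai [4] found power laws for rare transitions in planar networks of saddles. Pemantle [11] proved that algorithms with decreasing gain avoid linearly unstable points. Without hyperbolicity, the closest result we know is due to Fathi, Figalli and Rifford [7]. It implies that for a $C^2$ field on a closed surface, every chain recurrent point lies on arbitrarily long loops of arbitrarily small action $\int|\dot\gamma-F(\gamma)|^2$. This again is a statement of vanishing cost and gives no rate.

Several tools are borrowed. Lengths of pseudo-orbits were bounded by covering numbers in [5] and by Richeson and Wiseman [12]. Our counting argument uses polynomial approximation as in Yomdin's quantitative Sard theorem [16], and its one-dimensional step is close to the inequalities of Ghisi and Gobbino [8]. The fractal examples descend from Whitney's [14], whose relevance to chain recurrence is known (see [1, 7]). They use a quasiconformal straightening of a snowflake curve, as in Tukia [13].

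*Example 1.1. Three-colour urns.* An urn holds $N$ balls of three colours, in proportions $x$. At each step a ball of colour $i$ is replaced by one of colour $j$ with probability $p_i^-(x)p_j^+(x)$, as in [5, Example 1.1]. The proportions obey (1) in a planar triangle, with $\epsilon=1/N$, $F=p^+-p^-$ and $\beta_n=0$. Suppose that $p^\pm$ are $C^3$ and have positive entries in the open triangle. By Corollary 3.2, a compact subset of the open triangle with a neighbourhood free of quasi-attractors is left in mean time at most

$$\exp(C\sqrt N\log^2N).$$

There are $C^\infty$ urn functions for which this mean time exceeds $\exp(c\sqrt N)$. Take $p^-(x)=x$ and, near the barycentre, let $p^+(x)-x$ be a small copy of the field of Theorem 3.5 with $r=\infty$.

*Outline of contents.* §2 fixes the hypotheses and §3 states the results. The extremal examples are built in §4. In §5 approximate trajectories are shortened with the help of a covering adapted to $F$ and $\epsilon$. The probability of following a curve is estimated in §6, which is independent of §§3–5. The upper bounds are proved in §7.

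## 2. Definitions and hypotheses

Throughout, $F:\mathbb R^d\to\mathbb R^d$ is bounded and Lipschitz. It is also *dissipative*, meaning that its flow $\Phi$ has a compact global attractor. For noninteger $r$, $C^r$ is the Hölder class. Open balls are written $B(x,R)$. The letters $c,C$ stand for positive constants independent of $\epsilon$, and $f\asymp g$ means $cg\le f\le Cg$.

**HYPOTHESIS 2.1.** *The gains in (1) are deterministic, and $X_n,\xi_n,\beta_n$ are adapted to a filtration $(\mathcal F_n)$. For a fixed constant $A$:*

(i) $\mathbf E(\xi_{n+1}\mid\mathcal F_n)=0$, $|\xi_{n+1}|\le A$ *and* $|\beta_{n+1}|\le A\epsilon_n$;

(ii) $\mathbf E(\langle\xi_{n+1},e\rangle^2\mid\mathcal F_n)\ge1/A$ *for every unit vector $e$.*

Such a sequence is called an *algorithm*, and an *$\epsilon$-algorithm* if its gains lie in $[\epsilon,2\epsilon]$. Its exit time from a set $K$ is $\sigma_K=\inf\{n:X_n\notin K\}$.

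Our estimates depend on the noise only through $A$. They therefore hold, conditionally on the past, during any stretch of time in which the gains lie in $[\epsilon,2\epsilon]$. Estimates concerning a compact set use Hypothesis 2.1 and the smoothness of $F$ only near that set.

*Remark 2.2.* The exit time estimates also cover the Markov noise of [5], wherever Hypotheses 2.1 and 3.4 of that paper hold and its form $Q_x$ is nondegenerate. In its notation, the increment is $\epsilon f_{n+1}$, the modulating chain $\Theta_n$ has $m$ states and matrix $K(x)$, and $\hat g$ is a Lipschitz solution of $\hat g-K\hat g=\hat f-F$. Put $g=K\hat g$ and

$$\xi_{n+1}=f_{n+1}-F(X_n)+g_{\Theta_{n+1}}(X_n)-g_{\Theta_n}(X_n),\qquad Y_n=X_n+\epsilon g_{\Theta_n}(X_n).$$

Then $\xi_{n+1}$ is a martingale difference and $Y_{n+1}-Y_n=\epsilon(F(Y_n)+\xi_{n+1})+O(\epsilon^2)$. The conditional covariance of $\xi_{n+1}$ is a continuous function of $(X_n,\Theta_n)$, whose average under the stationary law of $K(x)$ is $Q_x$. By irreducibility, each state occurs among $m$ consecutive ones with probability bounded below. Hence $(Y_{mk})_k$ is an $m\epsilon$-algorithm for small $\epsilon$, and it stays within $O(\epsilon)$ of the original process.

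*Chain recurrence.* A $(\delta,T)$-*pseudo-orbit* from $p$ to $q$ consists of points $x_1,\dots,x_k=q$, $k\ge2$, and times $t_i\ge T$, such that $|x_1-p|<\delta$ and all the *jumps* $d_i=|\Phi_{t_i}(x_i)-x_{i+1}|$ are less than $\delta$. We write $p\hookrightarrow q$ if one exists for all $\delta,T>0$.

The *components* of the chain recurrent set $\mathcal R(\Phi)=\{p:p\hookrightarrow p\}$ are the classes of the relation $p\hookrightarrow q\hookrightarrow p$. Their nonempty subsets are called *chain transitive*. A compact invariant set is *internally chain transitive* if it is chain transitive for the restricted flow. A component $\Lambda$ is a *quasi-attractor* if $p\in\Lambda$ and $p\hookrightarrow q$ imply $q\in\Lambda$. It is *isolated* if some neighbourhood of it meets no other component.

A *$\delta$-trajectory* is a Lipschitz curve with $|\dot\gamma-F(\gamma)|\le\delta$ almost everywhere. We use three standard facts.

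- (F1) Every point is chained to the points of some quasi-attractor, by compactness and Zorn's lemma. Isolated quasi-attractors are the same as irreducible attractors [5, Proposition 3.6].
- (F2) If $p\hookrightarrow q$, then for every $\delta>0$ a $\delta$-trajectory goes from $p$ to $q$. It suffices to spread each jump over a unit of time.
- (F3) An attractor has a compact neighbourhood, inside its basin, which no $\delta$-trajectory leaves when $\delta$ is small. A sublevel set of a smooth Lyapounov function [15] will do.

*Chaining number.* Following [5], for a chain transitive set $\Lambda$ put

$$J^s(\Lambda)=\sup_{p,q\in\Lambda}\ \sup_{\delta,T>0}\ \inf\sum_id_i^s,\qquad J(\Phi,\Lambda)=\inf\{s>0:J^s(\Lambda)=0\}.$$

The inner infimum runs over the $(\delta,T)$-pseudo-orbits in $\mathbb R^d$ from $p$ to $q$.

## 3. Main results

In statements 3.1–3.4, $F$ is a planar field of class $C^r$, with $1\le r\le\infty$.

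**THEOREM 3.1.** *Let $K$ be compact and $\eta>0$. There is a constant $C$ such that the following holds for small $\epsilon$. If an $\epsilon$-trajectory contained in $K$ goes from $p$ to $q$, then every $\epsilon$-algorithm started at $p$ satisfies*

$$\mathbf P\big(|X_n-q|<\eta\text{ for some }n\le\epsilon^{-4}\big)\ge\exp(-C\epsilon^{-\theta_r}\log^2\epsilon).$$

**COROLLARY 3.2.** *Let $K$ be a compact set with an open neighbourhood $W$ containing no quasi-attractor. For small $\epsilon$, every $\epsilon$-algorithm satisfies*

$$\mathbf E\,\sigma_K\le\exp(C\epsilon^{-\theta_r}\log^2\epsilon).$$

*This applies in particular to small neighbourhoods of an isolated component which is not an attractor.*

*Proof.* Choose $\eta$ so that the closed $2\eta$-neighbourhood $K'$ of $K$ lies in $W$. By (F1) and (F2), each $p\in K$ is the origin of an $\epsilon$-trajectory which leaves $W$. Stop it when its distance to $K$ first equals $2\eta$, and apply Theorem 3.1 in $K'$. Whatever the past, the algorithm leaves $K$ within the next $\epsilon^{-4}$ steps with probability at least $\exp(-C\epsilon^{-\theta_r}\log^2\epsilon)$. Summing a geometric series gives the result. □

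**COROLLARY 3.3.** *Consider an algorithm whose gains decrease to zero and satisfy $\epsilon_n\ge(\log n)^{-a}$ for large $n$, where $0<a<1/\theta_r$. Almost surely on the event that $(X_n)$ is bounded:*

(a) *every neighbourhood of its limit set contains a quasi-attractor;*

(b) *if moreover $\epsilon_n\log n\to0$ and $\mathcal R(\Phi)$ has finitely many components, the limit set is equal to an irreducible attractor.*

*Proof.* Let $I_j=\{n:2^{-j-1}<\epsilon_n\le2^{-j}\}$. Let $b_j$ be the number of consecutive blocks of $2^{4(j+1)}$ steps that fit in $I_j$. We claim that, for every $C$,

$$\sum_jb_j\exp(-Cj^22^{j\theta_r})=\infty. \tag{2}$$

Otherwise the first $n$ with $\epsilon_n\le2^{-j-1}$ would be at most $\exp(C'j^22^{j\theta_r})$. But for large $j$ it is at least $\exp(2^{j/a})$, and $1/a>\theta_r$.

Let $K$ be as in Corollary 3.2. The estimate in its proof, (2) and the conditional Borel–Cantelli lemma show that almost surely $X_n\notin K$ infinitely often. Apply this to the countably many such $K$ that are finite unions of closed rational discs. This gives (a).

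Under the assumptions of (b), the limit set of a bounded path is almost surely internally chain transitive [6, §4 and Theorem 5.7]. It thus lies in a component $\Lambda$, which is an irreducible attractor by (a) and (F1). Let $K$ be the neighbourhood of $\Lambda$ given by (F3). For small $\epsilon$, each $p\in K$ is joined to each $q\in\Lambda$ by an $\epsilon$-trajectory in $K$. By Theorem 3.1 and (2), almost every path which eventually stays in $K$ visits every rational open disc meeting $\Lambda$ infinitely often. □

For $C^3$ fields, both conditions on the gain hold for $\epsilon_n=(\log n)^{-a}$ with $1<a<2$.

**THEOREM 3.4.** *Every chain transitive set $\Lambda$ satisfies $J(\Phi,\Lambda)\le1+1/r$.*

So the chaining hypothesis of [5, Theorem 3.7] is automatic in the plane when $r>1$. The next theorem shows that all these exponents are optimal.

**THEOREM 3.5.** *For every $r\in[1,\infty]$ there is a planar field of class $C^r$ whose chain recurrent set has two components: an attracting circle, and the closed unit disc $\mathbb D$, which is not an attractor. It satisfies*

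(a) $J(\Phi,\mathbb D)=1+1/r$.

*Moreover, for each $0<\theta<\theta_r$, and also for $\theta=1/2$, there is a nonempty open set $O\subset\mathbb D$ with the following properties.*

(b) *For small $\epsilon$, every $\epsilon$-algorithm started in $O$ has $\mathbf E\,\sigma_{\mathbb D}\ge\exp(c\epsilon^{-\theta})$.*

(c) *Suppose that the gains of an algorithm are nonincreasing and that $\epsilon_n\le(\log n)^{-a}$ for large $n$, with $a>1/\theta$. Then for large $n_0$, on the event $\{X_{n_0}\in O\}$,*

$$\mathbf P(X_n\in\mathbb D\text{ for all }n\ge n_0\mid\mathcal F_{n_0})\ge1/2.$$

In arbitrary dimension we have a cruder bound. It is a quantitative counterpart of the inequality between chaining number and box dimension in [5, §2].

**PROPOSITION 3.6.** *Let $\Lambda\subset\mathbb R^d$ be internally chain transitive and covered by $N$ balls of radius $\sqrt\epsilon$, with $\epsilon$ small. Let $p,q\in\Lambda$. With probability at least $e^{-CN}$, an $\epsilon$-algorithm started at $p$ comes within $2\sqrt\epsilon$ of $q$ in at most $2N/\epsilon$ steps.*

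## 4. Examples

*A cubic field.* All our traps are versions of

$$G(u,v)=\big(-uv^2,\ (u^2-1)v\big).$$

Along its orbits,

$$\frac d{dt}(u^2+v^2)=-2v^2,\qquad \frac d{dt}|v|=(u^2-1)|v|. \tag{3}$$

The horizontal axis consists of equilibria and offers a way out. But it repels where $|u|>1$, and orbits which fall off it are carried inwards.

Put $U=u^2+v^2-|v|$. The set $\{U\le6\}$ lies in $\{u^2+v^2\le9\}$. On $\{U\ge2\}$ we have $u^2\ge2$ wherever $|v|\le1$. Hence

$$\dot U=-|v|\,(2|v|+u^2-1)\le-|v|\qquad\text{on }\{U\ge2\}. \tag{4}$$

*Snowflake coordinates.* We now bend the axis into a curve of dimension $D$.

**LEMMA 4.1.** *For $1\le D<2$ there is a homeomorphism $H$ of $\mathbb R^2$, which is a $C^\infty$ diffeomorphism off the horizontal axis, with the following properties. Write $H^{-1}=(u,v)$, $\Gamma=\{v=0\}$ and $\varrho=|v|^{1/D}$. Then:*

(i) $|H(s,0)-H(t,0)|\asymp|s-t|^{1/D}$ *and* $\operatorname{dist}(x,\Gamma)\asymp|x-H(u(x),0)|\asymp\varrho(x)$;

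(ii) $\|\nabla^kH\|\le C_k|v|^{1/D-k}$ *and* $\|\nabla^kH^{-1}\|\le C_k\varrho^{D-k}$ *for $k\ge1$ and $v\neq0$;*

(iii) $|H^{-1}(x)-H^{-1}(y)|\le C|x-y|\,(\varrho(x)+|x-y|)^{D-1}$.

*Proof.* For $D=1$ take the identity. For $D>1$, the von Koch curve with four similarities of ratio $4^{-1/D}$ has a parametrization satisfying $|\phi(s)-\phi(t)|\asymp|s-t|^{1/D}$ on $[0,1]$ (see [3, §4]). Rescaling about the midpoint and using Ascoli's theorem, we get such a map $\phi$ on $\mathbb R$. Let $\Gamma=\phi(\mathbb R)$.

This curve satisfies Ahlfors' three-point condition. Hence a conformal map $f$ of the upper half-plane onto one side of $\Gamma$, fixing infinity, extends to a quasiconformal homeomorphism of the plane [2, Chapter IV]. Such a homeomorphism is quasisymmetric [9, Chapter 11]: a bound on $|x-y|/|x-z|$ gives a bound on the corresponding ratio for the images. Therefore $g=f^{-1}\circ\phi$ is a quasisymmetric homeomorphism of $\mathbb R$. Allowing $f$ to be anticonformal, we may assume that $g$ increases. Then $dg$ is a doubling measure.

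We use a smooth form of the Beurling–Ahlfors extension. Let $\varphi$ be a smooth probability density supported in $(0,1)$. For $v>0$ put

$$g_\pm(u,v)=\int g(u\pm tv)\varphi(t)\,dt,\qquad E=\frac{g_++g_-}2+i\,\frac{g_+-g_-}2,\qquad \ell=g(u+v)-g(u).$$

By doubling, the four derivatives $\partial_ug_\pm$ and $\pm\partial_vg_\pm$ are positive and comparable to $\ell/v$. Differentiating the kernel also bounds the higher derivatives. Thus

$$\operatorname{Im}E\asymp|E-g(u)|\asymp\ell,\qquad\|\nabla^kE\|\le C_k\ell v^{-k},\qquad\|(\nabla E)^{-1}\|\le Cv/\ell.$$

The map $E$ has boundary values $g$ and tends to infinity at infinity. It is a proper local diffeomorphism of the half-plane, hence a diffeomorphism.

Set $H=f\circ E$, and proceed symmetrically for $v<0$ and the other side of $\Gamma$. The two maps agree with $\phi$ on the axis. By quasisymmetry of $f$, both $\operatorname{dist}(H,\Gamma)$ and $|H-\phi(u)|$ are comparable to $|\phi(u+v)-\phi(u)|$. This is (i).

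For $v>0$, Koebe's estimates now give $|f'(E)|\asymp v^{1/D}/\ell$ and $|f^{(k)}(E)|\le C_kv^{1/D}\ell^{-k}$. The chain rule yields the first bound of (ii), and $\|(\nabla H)^{-1}\|\le Cv^{1-1/D}$. After rescaling the source by $v$ and the target by $v^{1/D}$, the map $H$ thus has bounded derivatives and bounded inverse derivative. The second bound follows.

If $|x-y|\le\frac12\operatorname{dist}(x,\Gamma)$, then (iii) follows by integrating (ii). Otherwise, by (i), the numbers $\varrho(x)$, $\varrho(y)$ and $|\phi(u(x))-\phi(u(y))|$ are at most $C|x-y|$. Both coordinates then differ by at most $C|x-y|^D$. □

*Traps.* From now on $u,v,U$ are regarded as functions of $x$. Let $\chi\ge0$ be smooth, equal to $1$ on $\{u^2+v^2\le9\}$, and positive exactly on the Jordan domain $\{u^2+v^2<16\}$. For $\nu\ge1$ define

$$F_{D,\nu}=\chi\,\varrho^{\nu-1}\,H_*G\quad\text{off }\Gamma,\qquad F_{D,\nu}=0\quad\text{on }\Gamma.$$

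Since $G$ is divisible by $v$, Lemma 4.1(ii) gives $\|\nabla^kF_{D,\nu}\|\le C_k\varrho^{\nu-k}$ off $\Gamma$ for all $k\ge0$. As $\varrho\asymp\operatorname{dist}(\cdot,\Gamma)$, the field is Lipschitz, and of class $C^r$ for every $r<\nu$. The field $F_{1,1}=\chi G$ is $C^\infty$.

**PROPOSITION 4.2.** *Suppose that $F=F_{D,\nu}$ on $\{U\le6\}$.*

(i) *Let $s=1+(D-1)/\nu$. For small $\delta$, every $(\delta,1)$-pseudo-orbit from $\{U\le2\}$ to $\{U\ge5\}$ satisfies $\sum d_i^s\ge c$, with $c$ independent of $\delta$.*

(ii) *For small $\epsilon$, all $2\le\ell<\ell'\le5$ and all $n$, every $\epsilon$-algorithm with $U(X_0)\le\ell$ satisfies*

$$\mathbf P\Big(\max_{k\le n}U(X_k)\ge\ell'\Big)\le\frac{C(n+1)}\epsilon\exp\big(-c(\ell'-\ell)\,\epsilon^{-D/(\nu+1)}\big).$$

*Proof.* (i) Let $i_1$ be the first index with $U(x_{i_1})\ge4$, and $i_0$ the last earlier index with $U(x_{i_0})\le3$. Fix $i_0\le i<i_1$ and put $y=\Phi_{t_i}(x_i)$. For small $\delta$ we have $U(y)>2$, so by (4) the orbit from $x_i$ to $y$ lies in $\{2<U<4\}$. By (3), $\varrho\asymp\varrho(y)$ during its last unit of time. Hence (4) and Lemma 4.1(iii) give

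$$U(x_{i+1})-U(x_i)\le-c\varrho(y)^{\nu-1+D}+Cd_i\varrho(y)^{D-1}+Cd_i^D\le Cd_i^s.$$

The last step uses Young's inequality and $s\le D$. Summing over $i$ proves (i).

(ii) Let $B\ge1$ and $0<\alpha\le1$ be constants, to be chosen in this order. Put

$$\varrho_0=(B\epsilon)^{1/(\nu+1)},\qquad v_0=\varrho_0^D,\qquad w=e^{\alpha U/v_0}\min\{1,v_0/|v|\}.$$

For small $\epsilon$ we have $\varrho_0\ge\sqrt\epsilon$ and $v_0\ge\epsilon$. We divide the path into *moves*, and show that a move from a point $x$ with $2\le U(x)\le5$ does not increase the expectation of $w$.

*Case 1: $|v(x)|>v_0$.* The move is a single step, to a point $X'$. Put

$$\psi=\alpha U/v_0-\log(|v|/v_0),\qquad k=1+\alpha|v(x)|/v_0.$$

Then $w\le e^\psi$, with equality at $x$. Within distance $C\epsilon$ of $x$, Lemma 4.1 gives $|\nabla\psi|\le Ck/\varrho$ and $\|\nabla^2\psi\|\le Ck/\varrho^2$, where $\varrho=\varrho(x)$. By (3) and (4),

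$$\langle F,\nabla\psi\rangle(x)\le-\varrho^{\nu-1}(k+u^2-2)\le-\tfrac12k\varrho^{\nu-1}.$$

Indeed, $u^2\ge2$ if $|v|\le1$, while $k\ge4$ for small $\epsilon$ if $|v|>1$. Since $D\le\nu+1$, we also have

$$\epsilon k\le2\epsilon(\varrho/\varrho_0)^{\nu+1}=2\varrho^{\nu+1}/B.$$

In particular $\psi(X')-\psi(x)$ is bounded. Taylor's formula gives

$$\mathbf E\,e^{\psi(X')-\psi(x)}-1\le\epsilon_n\Big(-\tfrac12k\varrho^{\nu-1}+\frac{C\epsilon k^2}{\varrho^2}\Big)\le\epsilon_nk\varrho^{\nu-1}\Big(-\frac12+\frac{2C}B\Big).$$

Here $C$ is independent of $B$ and $\alpha$. Fix $B\ge4C$.

*Case 2: $|v(x)|\le v_0$.* The point $x'=H(u(x),3v_0)$ lies within $C\varrho_0$ of $x$. By Lemma 4.1(iii), there is a radius $b=c\varrho_0$ such that $|v|\ge2v_0$ on $B(x',2b)$. Let $\gamma$ run along the segment from $x$ to $x'$ at constant speed, in time $\varrho_0^2/\epsilon$. Its speed is at most $C\epsilon/\varrho_0$. Within $2b$ of the segment, $|F|\le C\varrho_0^\nu=CB\epsilon/\varrho_0$.

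Lemma 6.1 therefore applies, with a probability $p_0>0$ independent of $\epsilon$ and $\alpha$. The move lasts until the algorithm leaves the tube of that lemma or reaches its final time. During the move $U$ varies by at most $C_0v_0$, by Lemma 4.1(iii). With probability at least $p_0$, the second factor of $w$ falls from $1$ to at most $1/2$. So the expectation of $w$ is multiplied by at most $e^{C_0\alpha}(1-p_0/2)$. Fix $\alpha$ so that this is at most $1$.

*Conclusion.* Enlarge $C_0$ so that a single step also changes $U$ by at most $C_0v_0$. From points where $U\le\ell$, make single steps; after such a step $w\le Ce^{\alpha\ell/v_0}$. From other points, make the moves above. Stop as soon as a move would start in $\{U\ge\ell'-C_0v_0\}$.

After $n$ moves of the stopped process, the expectation of $w$ is at most $C(n+1)e^{\alpha\ell/v_0}$. If $U$ reaches $\ell'$ within $n$ steps, the process has stopped within $n$ moves, at a point where $w\ge cv_0e^{\alpha\ell'/v_0}$. Markov's inequality gives (ii). □

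*Proof of Theorem 3.5.* Let $(D_0,\nu_0)=(1,1)$. If $r<\infty$, also choose $D_j\uparrow2$ and $\nu_j\downarrow r$ strictly, for $j\ge1$. Take disjoint closed discs in the interior of $\mathbb D$, converging to a point. In the $j$th disc place a homothetic copy of $F_{D_j,\nu_j}$, multiplied by a positive constant. Choose these constants so small that the sum converges in $C^r$.

Add a bounded smooth radial field which vanishes on $\mathbb D$, points outwards for $1<|x|<2$ and inwards for $|x|>2$, and equals $-x/|x|$ far away. Call the result $F$.

The zeros of $F$ in $\mathbb D$ form a connected set. Indeed, it is obtained by removing disjoint Jordan domains and putting back an arc across each. By (3), every orbit in $\mathbb D$ has its alpha and omega limit sets in this set. So $\mathbb D$ is chain transitive. The radial field shows that the components are $\mathbb D$ and the circle $|x|=2$, and that only the circle attracts.

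Homotheties and constant time changes affect only the constants and the unit of time in Proposition 4.2. Part (i) of that proposition gives

$$J(\Phi,\mathbb D)\ge\sup_j\big(1+(D_j-1)/\nu_j\big)=1+1/r.$$

Together with Theorem 3.4, this proves (a).

Given $\theta$, choose $j$ with $D_j/(\nu_j+1)\ge\theta$, and let $O$ be the set $\{U<2\}$ of the $j$th copy. Proposition 4.2(ii), with $\ell=2$ and $\ell'=5$, gives (b).

For (c), use the intervals $I_k$ from the proof of Corollary 3.3. For large $k$, the length of $I_k$ is at most $\exp(2^{(k+1)/a})$. Start with the bound $U\le2$, and raise the permitted level by $k^{-2}$ during $I_k$. The level stays below $5$. If $n_0\in I_{k_0}$, the probability that it is ever exceeded is at most

$$\sum_{k\ge k_0}C2^k\exp\big(2^{(k+1)/a}-ck^{-2}2^{k\theta}\big).$$

Since $\theta>1/a$, this tends to zero as $n_0\to\infty$. □

*Remark 4.3.* Suppose that $F=F_{D,1}$ on the support of $\chi$. The arc of equilibria $\Gamma\cap\{0\le u\le3\}$ has box dimension $D$. Its chaining number is also $D$, by Proposition 4.2(i) and [5, §2]. Consider the probability of travelling from its end $u=0$ to within $2\sqrt\epsilon$ of its other end in at most $\epsilon^{-2}$ steps. By Propositions 3.6 and 4.2(ii), it lies between $\exp(-C\epsilon^{-D/2})$ and $\exp(-c\epsilon^{-D/2})$. Here the exponent is exactly half the chaining number.

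## 5. Local scales and short chains

In this section $d=2$ and $F$ is $C^r$, with $r<\infty$. Fix a compact set $K$ and $0<\eta\le1$. Multiplying $F$ by a cut-off equal to $1$ on the $2\eta$-neighbourhood of $K$, we may assume here that it has compact support. Let $L$ bound $|F|$ and $\|\nabla F\|$.

*Local scales.* Call a disc $B$ of radius $R\le\eta$ *regular* if

$$R\sup_B\|\nabla F\|\le\inf_B|F|+\epsilon/R.$$

Let $R(x)$ be the largest radius of a regular disc centred at $x$. Subdiscs of regular discs are regular, so $R$ is $1$-Lipschitz. Put

$$m=|F|+\epsilon/R,\qquad\tau=R/m,\qquad\rho=\sqrt{\epsilon\tau}.$$

One may think of $\tau$ as the time needed to cross the disc, and of $\rho$ as the effect of the noise during that time.

A radius at most $\eta$ is regular if it is at most $|F(x)|/(2L)$ or at most $\sqrt{\epsilon/L}$. Thus $R\ge c(|F|+\sqrt\epsilon)$, and

$$c\le\tau\le1/\epsilon,\qquad c\sqrt\epsilon\le\rho\le R\le\eta,\qquad\epsilon\tau\le\rho. \tag{5}$$

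On $B(x,R(x))$ we have $\|\nabla F\|\le1/\tau(x)$ and $|F|\le2m(x)$. If $|y-x|\le R(x)/4$, then $R(y)/R(x)\in[3/4,5/4]$ and $|F(y)-F(x)|\le m(x)/4$. Hence $m(y)/m(x)\in[1/2,2]$ and

$$\tfrac12\rho(x)\le\rho(y)\le2\rho(x). \tag{6}$$

*Cells.* Let $\kappa=10^{-3}$. By Vitali's lemma there are finitely many *centres* $a\in K$ such that the discs $B(a,\kappa R(a))$ cover $K$ and the discs $B(a,\kappa R(a)/5)$ are disjoint.

Fix a centre $a$, and evaluate $R,m,\tau,\rho$ there. An $\epsilon$-trajectory has speed at most $3m$ in $B(a,R)$. If it passes through $B(a,\kappa R)$, it therefore stays in $B(a,R/10)$ for a time $20\kappa\tau$ in either direction. Over such times, the factor in Gronwall's inequality is less than $1.1$.

**LEMMA 5.1.** *The disc $B(a,\kappa R)$ is a union of at most $CR/\rho$ sets, called cells, with the following property. If $x,x'$ lie in one cell, then $|x'-\Phi_t(x)|\le3\kappa\rho$ for some $|t|\le8\kappa\tau$.*

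*Proof.* If $|F(a)|\le\epsilon/R$, then $\rho\ge R/\sqrt2$. The whole disc is a cell, with $t=0$.

Otherwise $|F(a)|\ge m/2$, and on $B(a,R/4)$ the component of $F$ in the direction of $F(a)$ is at least $m/4$. So each point of $B(a,\kappa R)$ flows, in a time of modulus at most $4\kappa\tau$, to the line through $a$ perpendicular to $F(a)$. Cut the part of this line in $B(a,R)$ into at most $CR/\rho$ segments of length at most $\kappa\rho$. Group the points according to the segment they reach. Gronwall's inequality gives the stated property. □

Each cell $Z$ inherits the values $\tau_Z,\rho_Z$ of its centre.

**LEMMA 5.2.** *Suppose that an $\epsilon$-trajectory in $K$ goes from $p$ to $q$. Then there are distinct cells $Z_0,\dots,Z_N$, points $y_i\in Z_i$ and times $T_i$ such that $y_0=p$, $|y_N-q|\le\eta/2$ and, for $i<N$,*

$$2\kappa\tau_i\le T_i\le18\kappa\tau_i,\qquad|y_{i+1}-\Phi_{T_i}(y_i)|\le15\kappa\rho_i,\qquad\rho_{i+1}\ge\rho_i/4.$$

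*Here $\tau_i=\tau_{Z_i}$ and $\rho_i=\rho_{Z_i}$.*

*Proof.* Let $\gamma:[0,T]\to K$ be the trajectory, and put $t_0=0$. Given $t_i$, let $Z_i$ be a cell containing $y_i=\gamma(t_i)$. Choose $s_i\ge t_i$ with $\gamma(s_i)\in Z_i$, within $\kappa\tau_i$ of the supremum of such times. Put $t_{i+1}=s_i+10\kappa\tau_i$. If $t_{i+1}>T$, stop and set $N=i$.

From time $t_{i+1}$ on, the curve never meets $Z_i$. So the cells are distinct and the construction stops. Both $y_N$ and $q$ then lie within $\eta/10$ of the centre of $Z_N$.

For $i<N$, Lemma 5.1 provides $|t|\le8\kappa\tau_i$ with $|\gamma(s_i)-\Phi_t(y_i)|\le3\kappa\rho_i$. Put $T_i=10\kappa\tau_i+t$. By Gronwall's inequality and (5),

$$|y_{i+1}-\Phi_{T_i}(y_i)|\le1.1\,(3\kappa\rho_i+10\kappa\tau_i\epsilon)\le15\kappa\rho_i.$$

Finally, (6) gives $\rho_i/2\le\rho(y_{i+1})\le2\rho_{i+1}$. □

For $|x-y_i|\le2\kappa\rho_i$, define the *link* from $x$ to $y_{i+1}$ by

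$$\gamma_{i,x}(t)=\Phi_t(y_i)+\Big(1-\frac t{T_i}\Big)(x-y_i)+\frac t{T_i}\big(y_{i+1}-\Phi_{T_i}(y_i)\big),\quad0\le t\le T_i. \tag{7}$$

It stays within $15\kappa\rho_i$ of $\Phi_t(y_i)$, and its velocity differs from $F(\Phi_t(y_i))$ by at most $8.5\rho_i/\tau_i$. Therefore

$$|F(z)-\dot\gamma_{i,x}(t)|\le9\rho_i/\tau_i=9\epsilon/\rho_i\qquad\text{if }|z-\gamma_{i,x}(t)|\le\kappa\rho_i. \tag{8}$$

*Counting cells.* The order of smoothness enters only through the next lemma.

**LEMMA 5.3.** *For every $s\ge1$ and small $\epsilon$,*

$$\sum_Z\epsilon^{s/2}\tau_Z^{1-s/2}\le C\big(\epsilon^{(s-1)/2}+\epsilon^{(r(s-1)-1)/(r+1)}\big)\log^2\epsilon.$$

*In particular, taking $s=2$, there are at most $C\epsilon^{-\theta_r}\log^2\epsilon$ cells.*

*Proof.* For dyadic numbers $R$ and $\lambda$, let $n(R,\lambda)$ count the centres with $R(a)\in[R,2R)$ and $1/\tau(a)\in[\lambda,2\lambda)$. By (5), only $O(\log^2\epsilon)$ classes are nonempty. They satisfy $\lambda\le C$ and $R^{-1}\le C\sqrt{\lambda/\epsilon}$. Disjointness gives $n(R,\lambda)\le CR^{-2}$. We claim that, for $r>1$, also

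$$n(R,\lambda)\le CR^{-1}\lambda^{-1/(r-1)}. \tag{9}$$

Let $C_1$ be a large constant. If $\lambda\le C_1R^{r-1}$, then (9) follows from the previous bound. Suppose that $\lambda>C_1R^{r-1}$. For $C_1$ large this forces $4R\le\eta$.

Let $a$ be a centre of the class. The disc $B'=B(a,2R(a))$ is not regular. With $L'=\sup_{B'}\|\nabla F\|$, this implies

$$2R(a)L'>|F(a)|-2R(a)L'+\frac{\epsilon}{2R(a)},$$

so $L'\ge\lambda/8$. Some entry $\partial_kF_l$ thus has supremum norm at least $\lambda/16$ on $B'$. On this disc it is within $CR^{r-1}\le C\lambda/C_1$ of a polynomial of degree at most $r-1$. All norms on such polynomials are equivalent. After rescaling, it follows that for $C_1$ large there is a disc of radius $cR$ inside $B(a,\kappa R(a)/5)$ on which $|\partial_kF_l|\ge c_1\lambda$. Here $c$ and $c_1$ depend only on $r$. On the same disc, $|F|\le2m(a)\le8R\lambda$.

These discs are disjoint, and each lies in one of the four sets

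$$S_{kl}=\{|\partial_kF_l|\ge c_1\lambda,\ |F_l|\le8R\lambda\}.$$

To estimate the area of $S_{kl}$, take a square containing the support of $F$ and a segment crossing it parallel to the $k$th axis. Cut the segment into at most $C\lambda^{-1/(r-1)}$ intervals, on each of which $\partial_kF_l$ is within $c_1\lambda/4$ of a polynomial $P$ of degree at most $r-1$.

In each interval, $S_{kl}$ is contained in $\{|P|\ge3c_1\lambda/4\}$, which has a bounded number of components. On each component $F_l$ is monotone, with slope of modulus at least $c_1\lambda/2$. The condition $|F_l|\le8R\lambda$ therefore holds there on a length at most $32R/c_1$. By Fubini's theorem, $S_{kl}$ has area at most $CR\lambda^{-1/(r-1)}$. This proves (9).

Each centre of the class carries at most $CR\sqrt{\lambda/\epsilon}$ cells. So the class contributes to the sum at most

$$C(\epsilon\lambda)^{(s-1)/2}\min\big\{\sqrt{\lambda/\epsilon},\ \lambda^{-1/(r-1)}\big\},$$

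where the second entry is omitted if $r=1$. Put $\lambda_*=\epsilon^{(r-1)/(r+1)}$.

For $\lambda\le C\lambda_*$, the first entry gives the bound $C\epsilon^{(r(s-1)-1)/(r+1)}$. This covers all classes when $r=1$. For $\lambda_*\le\lambda\le C$, the second entry gives a power of $\lambda$, which is largest at an endpoint. The endpoint values are $C\epsilon^{(r(s-1)-1)/(r+1)}$ and $C\epsilon^{(s-1)/2}$. Summing over the classes finishes the proof. □

## 6. Following a curve

The next lemma holds in every dimension. Its proof uses a Gaussian barrier of the kind familiar from Hopf's maximum principle.

**LEMMA 6.1.** *For every $M\ge1$ there are $p_0,h_0>0$, depending only on $M$, $A$ and $\sup|F|$, with the following property. Let $\epsilon/h_0\le b\le1$. Let $\gamma:[0,T]\to\mathbb R^d$ be Lipschitz, with $T\le Mb^2/\epsilon$ and*

$$|F(z)-\dot\gamma(t)|\le M\epsilon/b\qquad\text{for almost every }t\text{ and all }z\in B(\gamma(t),2b).$$

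*Consider an $\epsilon$-algorithm started at $\gamma(0)$. Put $t_n=\epsilon_0+\dots+\epsilon_{n-1}$ and $n^*=\max\{n:t_n\le T\}$. With probability at least $p_0$,*

$$|X_n-\gamma(t_n)|<b\quad\text{for all }n\le n^*,\qquad\text{and}\qquad|X_{n^*}-\gamma(T)|<2b.$$

*Proof.* Put $h=\epsilon/b$ and $z_n=(X_n-\gamma(t_n))/b$. For $h_0$ small, $\gamma$ moves less than $b$ in time $2\epsilon$. So the second conclusion follows from the first. Also, if $n<n^*$ and $|z_n|<1$, then

$$z_{n+1}-z_n=\frac{\epsilon_n}b(\xi_{n+1}+\zeta_{n+1}),\qquad|\zeta_{n+1}|\le(M+2A)h.$$

Let $\psi(z)=e^{-k|z|^2}$. Taylor's formula and Hypothesis 2.1 give

$$\mathbf E(\psi(z_{n+1})\mid\mathcal F_n)-\psi(z_n)\ge h^2\psi(z_n)\Big(\frac{2k^2|z_n|^2}A-4k(A^2+M+2A)\Big)-C_kh^3.$$

Choose $k$ so that the bracket is at least $1$ for $|z_n|\ge1/2$, and then choose $h_0$ small. The right-hand side is now nonnegative for $1/2\le|z_n|<1$, and at least $-Ch^2$ for $|z_n|\le1/2$.

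The function $\varphi=\max\{\psi-e^{-k},0\}$ vanishes outside the open unit ball and is bounded below on $\{|z|\le1/2\}$. Hence

$$\mathbf E(\varphi(z_{n+1})\mid\mathcal F_n)\ge(1-Ch^2)\varphi(z_n)\qquad\text{on }\{|z_n|<1\}.$$

Iterate this inequality, killing the process when it leaves the ball. Since $\varphi\le1$ and $n^*\le M/h^2$, the survival probability is at least $(1-e^{-k})(1-Ch^2)^{M/h^2}$. This is bounded below for $h\le h_0$. □

## 7. Proofs of the upper bounds

*Proof of Theorem 3.1.* We may assume that $\eta\le1$, and replace $r=\infty$ by $r=3$. Take the chain given by Lemma 5.2.

Suppose that the algorithm is at a point $x$ with $|x-y_i|\le2\kappa\rho_i$, where $i<N$. Apply Lemma 6.1 to the link $\gamma_{i,x}$, with $b=\kappa\rho_i/4$ and $M=(4/\kappa)^2$. Its hypotheses hold for small $\epsilon$, by (5), (8) and $T_i\le\rho_i^2/\epsilon$. With conditional probability at least $p_0$, the algorithm arrives within

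$$2b=\kappa\rho_i/2\le2\kappa\rho_{i+1}$$

of $y_{i+1}$, after at most $\tau_i/\epsilon\le\epsilon^{-2}$ steps.

By induction, with probability at least $p_0^N$ it comes within $2\kappa\eta+\eta/2<\eta$ of $q$ in at most $N\epsilon^{-2}$ steps. The cells of the chain are distinct, so Lemma 5.3 gives $N\le C\epsilon^{-\theta_r}\log^2\epsilon$. This is less than $\epsilon^{-2}$ for small $\epsilon$, and the theorem follows. □

*Proof of Theorem 3.4.* It suffices to treat $r<\infty$. Fix $s>1+1/r$, points $p,q\in\Lambda$, and numbers $T>0$ and $0<\eta\le1$. Let $K$ be the neighbourhood of the global attractor given by (F3). Since $\Phi_T(p)\hookrightarrow q$, Lemma 5.2 applies to these two points for all small $\epsilon$.

Let $\gamma$ follow the orbit of $p$ for time $T$, and then the links $\gamma_{i,y_i}$. By (8) and Lemma 5.3,

$$\int|\dot\gamma-F(\gamma)|^s\,dt\le9^s\sum_Z\epsilon^{s/2}\tau_Z^{1-s/2}\longrightarrow0\qquad\text{as }\epsilon\to0.$$

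Cut the domain of $\gamma$ into intervals with lengths in $[T,2T]$. The values of $\gamma$ at the endpoints form a pseudo-orbit from $p$ to $y_N$. By the inequalities of Gronwall and Hölder, its jumps satisfy

$$\sum_id_i^s\le C_T\int|\dot\gamma-F(\gamma)|^s\,dt.$$

Replace the last point by $q$. For small $\epsilon$, the jumps then have $\ell^s$ norm less than $\eta$. Since $\eta$ and $T$ are arbitrary, $J^s(\Lambda)=0$. □

*Proof of Proposition 3.6.* Choose points $x_0=p,\dots,x_k=q$ in $\Lambda$ and times $t_i\in[1,2]$ such that $|\Phi_{t_i}(x_i)-x_{i+1}|\le\sqrt\epsilon$. Assign to each $x_i$ a ball of the covering which contains it. From the current index, pass to the successor of the last index $i<k$ assigned to the same ball.

This reaches $q$ in at most $N$ stages. By Gronwall's inequality, the new chain has times in $[1,2]$ and jumps at most $C\sqrt\epsilon$. Formula (7) joins any point within $2\sqrt\epsilon$ of one term of this chain to the next term. The resulting curve satisfies the hypotheses of Lemma 6.1 with $b=\sqrt\epsilon$ and a constant $M$. Each stage takes at most $2/\epsilon$ steps and succeeds with conditional probability at least $p_0$. □
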